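# Learning Linear Message Passing with Near-Optimal Communication Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider nodes of a physical network that hold noisy readings of dependent variables and want their MAP (maximum a posteriori) estimates. Earlier work trades accuracy against communication by learning a cheap data tree and running max-product on it. This leaves open what the best trade-off is when the nodes may use any protocol at all. We answer this question for Gaussian models, on every data graph and every physical graph and at every level of accuracy, up to the condition number $\kappa$ of the readings and logarithmic factors.

We show that every interactive protocol, including nonlinear block codes, yields a feasible point of one semidefinite program. We then round this program, in polynomial time, to a scheme that sends quantized linear messages once up and once down a hierarchy of logarithmic depth. Its squared error is at most $1+\varepsilon$ times the target. Its cost is within a factor $\tilde O(\kappa)$ of the best protocol, with only logarithmic dependence on $1/\varepsilon$. The same holds for computing any linear map. If accuracy is required under arbitrarily correlated sensor noise, a version without $\kappa$ holds. We also learn the scheme from samples, and show that every data tree can be worse by a factor nearly linear in the number of nodes.

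## 1 Introduction

In-network inference involves two graphs on the same $d$ nodes. The data graph describes which variables depend on each other, and the physical graph describes who can talk to whom and at what price. When they differ, accurate inference can be expensive.

Jang, Song and Yi [1] proposed to account for this when the model is learnt. They choose a data tree that balances fit against the cost of running max-product on it. Their optimization ranges over trees, with the inference algorithm fixed. It does not say how much communication a given accuracy requires. Nodes could merge messages on the way, compress them, interact for many rounds, or code across many readings.

We determine this trade-off approximately, for Gaussian data and squared error. This setting differs from the binary trees and KL objective of [1]. We allow any data graph, and we measure the error of the estimates themselves. Our contributions are as follows.

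(a) We prove a lower bound for all protocols (Theorem 1). It takes the form of a semidefinite program in which the errors caused by different cuts of the network add up.

(b) We give a polynomial-time algorithm, **LINEAR-ALGO**, that matches this bound within a factor $\tilde O(\kappa)$ (Theorem 2). This is our main result. It also holds link by link (Corollary 1), so it approximates the whole rate region. For bounded $\kappa$, and in particular for any linear map of independent Gaussian sources, the factor is polylogarithmic.

(c) For protocols that must tolerate unknown noise correlations, we replace $\kappa$ by the largest variance of a single reading. The price is a factor $d^{o(1)}$ when distances are polynomially bounded (Theorem 3). This covers arbitrarily strong dependence.

(d) We show that the scheme can be learnt, with a failure probability that decays exponentially in the sample size at a rate independent of $\kappa$ (Theorem 4).

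Two examples complete the picture. Data trees can lose a factor $\Omega(d/\log^2 d)$ even when the true model is a tree. The factor $\kappa$ in (b) is necessary, up to logarithms, for schemes that process one vector of readings at a time.

### 1.1 Related Work

Communication-aware inference has been approached by changing the model [1], by fitting a junction tree to the network [2], and by approximating messages [3]. These works do not compare their cost with that of an arbitrary protocol.

In information theory, Su and El Gamal [4] give cut-set bounds for lossy averaging. Xu and Raginsky [5] bound the time needed to compute a common function. The closest work to ours is by Yang, Grover and Kar [6]. For one weighted sum of independent Gaussians on a tree network, they show that distortion accumulates over links, and their bounds meet as the distortion tends to zero. Theorem 1 extends that principle to matrix-valued tasks, correlated sources and general networks, with less precise constants. Goela and Gastpar [7] design linear transforms for networks by iterative optimization and compare them with cut-set bounds. We know of no earlier approximation guarantee against all protocols for general linear maps on general networks.

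Several of our tools are borrowed. Summing cut bounds through a metric embedding is due to Chattopadhyay, Radhakrishnan and Rudra [8, 9]. We use the tree embedding of [10] and the depth reduction idea of [11]. Our lower bound is a Cramér–Rao argument related to those in [12, 13]. The two-pass recursion and the nested truncation of Lemma A.2 are standard for fast multipole methods and hierarchically semi-separable matrices [14, 15]. Randomized telescoping is from [16], and unbiased sampling of singular directions appears in [17].

## 2 Model and Preliminary

### 2.1 Model

***Physical graph.*** The network $G=(V,E_P)$ is connected and undirected, with $d\ge2$ nodes. One bit on link $e$ costs $c_e>0$. We write $c(i,j)$ for the shortest-path distance, and $\Delta$ for the ratio of the largest to the smallest distance between distinct nodes.

***Data and task.*** The data vector is $X\sim N(0,\Sigma)$. Node $i$ reads $Y_i=X_i+Z_i$, where $Z\sim N(0,I)$ is independent of $X$. Put
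$$C=\Sigma+I,\qquad \kappa=\|C\|.$$
Any covariance with condition number $\kappa$ has this form after scaling. The MAP estimate of $X$ is $AY$ with $A=I-C^{-1}$, and node $i$ wants $(AY)_i$. Except in Section 4, $A$ may be any $d\times d$ matrix with $\|A\|\le1$.

***Protocols.*** A protocol processes $m$ independent reading vectors $Y^1,\dots,Y^m$, for any block length $m$. It uses shared randomness $\omega$ and any finite number of rounds. In each round, each node sends a binary word on each incident link. The word is an arbitrary function of $\omega$, the node's readings and the words it has received. It belongs to a prefix-free code determined by $\omega$ and the earlier words on that link. This code may consist of the empty word alone. Finally, node $i$ outputs $\hat X_i^1,\dots,\hat X_i^m$.

The *rate* $R_e$ is the expected number of bits on $e$, divided by $m$. The *cost* and *distortion* are
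$$\sum_e c_eR_e\qquad\text{and}\qquad \frac1m\sum_{a=1}^m\mathbb E\|\hat X^a-AY^a\|^2 .$$
For the MAP task, the distortion is the excess squared error over centralized inference. Given $\omega$, the record of link $e$ has entropy at most $mR_e$ bits. Theorem 1 uses the prefix-free rule only through this fact.

***Notation.*** Let $\|B\|_C^2=\operatorname{tr}(BCB^\top)$. For $U\subseteq V$, let $I_U$ be the coordinate projector onto $U$, and let $R(U)$ be the total rate of the links between $U$ and $U^c$. The block
$$B[U]=I_{U^c}BI_U$$
describes how readings inside $U$ affect outputs outside $U$.

### 2.2 Goal: Competing with Every Protocol

For $D>0$, let $\mathrm{OPT}(D)$ be the infimum cost of protocols with distortion at most $D$. We ask two questions.

(a) Can a simple, efficiently computable scheme come close to $\mathrm{OPT}(D)$?

(b) How many samples suffice to find it when $\Sigma$ is unknown?

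Throughout, $\varepsilon\in(0,1/2]$ and
$$\lambda=\log\frac{2d\kappa}{\varepsilon\min\{D,1\}}.$$

## 3 Cost-efficient Linear Message Passing

### 3.1 Two-pass Schemes and Cost

***Hierarchies.*** A hierarchy is a rooted tree of subsets of $V$, called clusters. The root is $V$, the leaves are the singletons, and every other cluster is partitioned by its two or more children, as is the root. Let $\mathcal H$ be the set of non-root clusters, $S^+$ the parent of $S$, and $L$ the depth. Each cluster has a host $h(S)\in S$. Each $S\in\mathcal H$ has a weight $w_S>0$ with $w_S\ge c(h(S),h(S^+))$.

**Lemma 3.1.** *One can sample in polynomial time a hierarchy such that*
$$\mathbb E\sum_{S\in\mathcal H:\ |S\cap\{i,j\}|=1}w_S\le\rho\,c(i,j)\quad\text{for all } i\neq j,\tag{1}$$
*with either (a) $L\le\log_2d$ and $\rho=O(\log d)$, or (b) $L\le2+\log_b\Delta$ and $\rho=O(b\log d)$, for any chosen integer $b\ge2$.*

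Let $\mathcal U$ be the list containing, for each $S\in\mathcal H$, the two sets $S$ and $S^c$, both with weight $w_S$. The *rank cost* of a matrix is
$$\operatorname{rk}(B)=\sum_{U\in\mathcal U}w_U\operatorname{rank}B[U].$$

***Two-pass scheme for $B$.*** Let $\Pi_S$ project onto the row space of $B[S]$. The host of $S$ sends $x_S=\Pi_SY$ to the host of $S^+$, and later receives $z_S=B[S^c]Y$ from it. Leaves compute $x_S$ directly. The other messages are computed by
$$x_S=\Pi_S\sum_{T\text{ child of }S}x_T,\qquad z_S=I_S\Big(z_{S^+}+B\sum_{T\text{ sibling of }S}x_T\Big),\qquad z_V=0.\tag{2}$$
Node $i$ outputs $B_{ii}Y_i+(z_{\{i\}})_i=(BY)_i$. Messages follow fixed routes in $G$.

**Lemma 3.2.** *For $\theta\in(0,1]$, this scheme can be quantized so that its output is always within Euclidean distance $\theta$ of $BY$. Whenever $\mathbb E\|Y\|^2\le y$, each transmitted coordinate takes $O(\log(d(2+\|B\|)(2+y)/\theta))$ expected bits. With shortest routes, the cost is at most this number times $\operatorname{rk}(B)$.*

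Both lemmas are proved in Appendix A.1. A *linear scheme* draws one of finitely many quantized two-pass schemes using $\omega$, and runs it. It has block length one.

### 3.2 Lower Bound for Arbitrary Protocols

For $d\times d$ matrices $H$ and $0\preceq M\preceq I$, define
$$\nu(H,M)=\sup_F\big\{2\langle F,H\rangle-\operatorname{tr}(FMF^\top)\big\}-\|H\|_F^2\ \ge 0.\tag{3}$$
For invertible $M$, this equals $\operatorname{tr}(H(M^{-1}-I)H^\top)$. It is the variance of an unbiased estimate of $Hg$, for standard Gaussian $g$, that sees each eigendirection of $M$ with probability equal to its eigenvalue.

**Theorem 1 (Linearization of protocols).** *Fix a hierarchy and let $Y\sim N(0,C)$ for any $C\succ0$. For $U\in\mathcal U$, let $\Lambda_U\succeq0$ be supported on $U\times U$, with*
$$\sum_{S\text{ at depth }\ell}\Lambda_S\preceq C\quad(1\le \ell\le L),\qquad \Lambda_{S^c}\preceq C\quad(S\in\mathcal H).$$
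*For every protocol with distortion at most $D$, there are matrices $B$ and $0\preceq M_U\preceq I$ with $\operatorname{tr}M_U\le2R(U)$ and*
$$\|A-B\|_C^2+\frac1{2L}\sum_{U\in\mathcal U}\nu\big(B[U]\Lambda_U^{1/2},M_U\big)\le D.\tag{4}$$

A cut-set bound gives every cut the whole error budget $D$. In (4), all cuts share it, up to the factor $2L$. Moreover, the first term has coefficient exactly one. The second term is a variance, which extra communication can reduce. This is why the losses in our results fall on the cost rather than on the accuracy.

***Proof sketch.*** We take $B$ to be the linear regression of the outputs on the readings. The matrix $M_U$ is the covariance of what the outside learns about noise private to $U$. These learnt vectors are orthogonal for disjoint sets, so their contributions to the regression residual add. The full proof is in Appendix A.2.

### 3.3 Algorithm for Independent Sensor Noise

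Since $C\succeq I$, we may take $\Lambda_U=I_U$. This gives the program
$$\mathrm{SDP}(D)=\min\Big\{\sum_Uw_U\operatorname{tr}M_U:\ \ \|A-B\|_C^2+\frac1{2L}\sum_U\nu(B[U],M_U)\le D,\ \ 0\preceq M_U\preceq I\Big\}.\tag{5}$$

> **Algorithm 1: LINEAR-ALGO**
>
> **Input:** $G$, $A$, $C$, $D$, $\varepsilon$. **Output:** a linear scheme.
>
> **S0.** Sample a hierarchy from Lemma 3.1(a). Set $K=\lceil2\log_2(9/\varepsilon)\rceil$ and $t_k=12\kappa LK\cdot2^k$.
>
> **S1.** Solve (5), obtaining $B$ and $(M_U)$.
>
> **S2.** For $k=0,\dots,K$, truncate $B$ to a matrix $B_k$ with $\operatorname{rank}B_k[U]\le2t_k\operatorname{tr}M_U$ for all $U$, as in Appendix A.3.
>
> **S3.** Return the quantized two-pass scheme for a random matrix $\tilde B$. With probability $2^{-k}$, for $1\le k\le K$, let $\tilde B=B_0+2^k(B_k-B_{k-1})$. With the remaining probability, let $\tilde B=B_0$.

**Theorem 2 (Near-optimality of LINEAR-ALGO).** *For every $G$, $\Sigma$, $A$ and $D>0$, LINEAR-ALGO runs in polynomial time and returns a linear scheme with distortion at most $(1+\varepsilon)D$ and cost $O(\kappa\lambda^4)\,\mathrm{SDP}(D)$. Over the choice of hierarchy, $\mathbb E\,\mathrm{SDP}(D)\le O(\log d)\,\mathrm{OPT}(D)$. Hence the expected cost is*
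$$O(\kappa\lambda^5)\cdot\mathrm{OPT}(D).$$

The scheme has at most $2\log_2d$ stages. If its cost is multiplied by the number of stages, as in the synchronous model of [1], only one more logarithm is lost.

**Corollary 1 (Rate region).** *There is $\alpha=O(\kappa\lambda^5)$ with the following property. For every protocol with distortion at most $D$ and rates $(R_e)$, and every $\eta>0$, some linear scheme has distortion at most $(1+\varepsilon)D$ and rate at most $\alpha R_e+\eta$ on every link $e$.*

***Proof sketch.*** A small value of $\nu(B[U],M_U)$ forces the singular values of $B[U]$ to decay beyond index $\operatorname{tr}M_U$. Thus $B_k$ has squared error $O(2^{-k})$ and rank cost $O(2^k)$, in suitable units. Step S3 averages to $B_K$, and each $k$ contributes equally to the bounds on variance and expected cost. The full proofs are in Appendix A.3.

### 3.4 Schemes for Arbitrarily Correlated Sensor Noise

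Strong dependence makes $\kappa$ large. For example, a component common to all nodes gives $\kappa=\Omega(d)$. We now remove $\kappa$ when the protocol may not rely on the noises being independent. Keep $A$ fixed, and let
$$\mathcal C=\{\Sigma+\Gamma:\ \Gamma\succeq0,\ \Gamma_{ii}\le1\text{ for all }i\},\qquad s=1+\max_i\Sigma_{ii}.$$
The *robust distortion* of a protocol is the supremum of its distortion over $Y\sim N(0,C')$ with $C'\in\mathcal C$. Its *robust cost* is $\sum_ec_eR_e$, where each link is provisioned for the supremum $R_e$ of its rate over $\mathcal C$.

**Theorem 3 (No condition number).** *For every protocol with robust distortion at most $D$, there is a linear scheme with robust distortion at most $(1+\varepsilon)D$ whose robust cost is larger by a factor at most*
$$s\,\varepsilon^{-3}\,\lambda^{O(1)}\exp\Big(O\big(\sqrt{\log\Delta\cdot\log\log(4d)}\big)\Big).$$

For hop-count costs, $\Delta<d$ and the exponential is $d^{o(1)}$. The error bound for a linear scheme depends only on second moments. Taking $\Sigma=0$ therefore gives a distribution-free statement. For inputs constrained only by $\mathbb EY_i^2\le1$, and for fixed $\varepsilon$ and polynomially bounded $\Delta$ and $1/D$, linear schemes are optimal within $d^{o(1)}$ for every matrix on every network. Theorem 3 asserts existence only.

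***Proof sketch.*** We spend a small part of the noise budget on an independent copy of each cluster's own covariance. Theorem 1 then measures every block in the right norm. A recursive unbiased sampler rounds the result, and the minimax theorem gives one scheme for all of $\mathcal C$. The full proof is in Appendix A.4.

## 4 Learning Error as the Sample Size Grows

Consider the MAP task with unknown $\Sigma$. Given independent samples $x^1,\dots,x^n$ of $X$, set
$$\hat C=I+\frac1n\sum_kx^k(x^k)^\top,\qquad \hat A=I-\hat C^{-1}.$$
Run LINEAR-ALGO on $\hat A$ and $\hat C$ with target $(1+2\varepsilon)^3D$.

**Theorem 4 (Decaying rate).** *Let $\delta=\varepsilon\min\{1,\sqrt{D/d}\}$ and $n\ge36d/\delta^2$. Except with probability $2\exp(-n\delta^2/72)$ over the samples, the learnt scheme has distortion $(1+O(\varepsilon))D$ and expected cost $O(\kappa\lambda^5)\,\mathrm{OPT}(D)$ under the true model.*

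The benchmark here knows $\Sigma$. For constant distortion per node, $O(d/\varepsilon^2)$ samples suffice, whatever the two graphs are. In contrast with the exponents for exact tree recovery in [1], this rate does not vanish near ties between structures.

***Proof sketch.*** Only the first term of the constraint in (5) depends on the model. It is stable under a relative spectral error in $C$. The full proof is in Appendix A.5.

## 5 Examples

***(i) Data trees can be far from optimal.*** The Gaussian counterpart of the approach in [1] chooses a precision matrix $\Theta'\succ0$ supported on a tree. It outputs that model's MAP estimate $(\Theta'+I)^{-1}Y$, and pays at least $c(i,j)$ for each tree edge $(i,j)$.

**Proposition 1.** *There is a tree model with $\kappa=2$ on a unit-cost line network such that, for $D=2^{-10}$, every data tree with distortion at most $D$ costs $\Omega(d^2)$. A linear scheme achieves distortion $D$ at cost $O(d\log^2d)$.*

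***(ii) The factor $\kappa$ is needed.*** Block coding can cancel interference between strongly dependent readings, much as in the repair of storage codes [18].

**Proposition 2.** *For arbitrarily large $\kappa$, there is a linear task with $d=O(\kappa^4)$ and $D\ge1$ such that every protocol of block length one and distortion at most $2D$ costs $\Omega(\kappa/\log\kappa)\cdot\mathrm{OPT}(D)$.*

Both proofs are in Appendix A.6.

## 6 Conclusion

For well-conditioned Gaussian models, one semidefinite program determines the trade-off between inference accuracy and communication up to logarithmic factors. Two passes of linear messages attain it and can be learnt from samples. Interaction, nonlinear processing and block coding gain at most these factors. We leave open whether the exponential in Theorem 3 can be made polylogarithmic, whether linear block codes avoid the factor $\kappa$, and what holds for discrete models.

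## A Appendix

### A.1 Proofs of Lemmas 3.1 and 3.2

***Lemma 3.1.*** Scale the smallest distance to $1$. By [10], one can sample in polynomial time an ultrametric $c'\ge c$ with $\mathbb Ec'(i,j)\le O(\log d)c(i,j)$. Cap its values at $\Delta$ and round the nonzero ones up to powers of $b$. It remains an ultrametric dominating $c$, and grows by a factor at most $b$.

The balls of $c'$ form a hierarchy of depth at most $2+\log_b\Delta$. Let $w_S$ be the $c'$-diameter of $S^+$, and choose hosts arbitrarily. The clusters separating $i$ and $j$ form two chains with geometrically decreasing weights. Their total weight is at most $4c'(i,j)$. This proves (b).

For (a), take $b=2$ and discard clusters from the top down, keeping the old weights. For a retained non-singleton $S$, make its new children the maximal balls inside it of size at most $|S|/2$. The balls inside $S$ of size greater than $|S|/2$ form a chain. Put $h(S)$ in the smallest of them. The old parent of each new child $T$ lies in this chain, so it contains both $h(S)$ and $h(T)$. Thus $w_T$ remains a valid weight. Discarding clusters preserves (1), and sizes now halve at each level. ∎

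***Lemma 3.2.*** Summing over the children $T$ of $S$ gives
$$B[S]=I_{S^c}\sum_TB[T]=B[S]\sum_T\Pi_T.$$
Hence $\Pi_S=\Pi_S\sum_T\Pi_T$, which is the first identity in (2). For siblings $S,T$, we have $I_SBI_T=I_SB\Pi_T$, which gives the second.

The messages $x_S$ and $z_S$ lie in known subspaces of dimensions $\operatorname{rank}B[S]$ and $\operatorname{rank}B[S^c]$. Project each computed message onto its subspace, and round its orthonormal coordinates to multiples of
$$\eta=\frac{\theta}{4d^3(1+\|B\|)}.$$
There are at most $4d^2$ coordinates. A rounding error reaches any later message or output along at most one route, through projections and at most one multiplication by $B$. So each message and each output is off by at most $\theta/d$.

Each coordinate has magnitude at most $(1+\|B\|)\|Y\|+1$. Encode the integer $j$ with a prefix-free code of length $O(\log(2+|j|))$, and apply Jensen's inequality. One bit between $h(S)$ and $h(S^+)$ costs at most $w_S$. ∎

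### A.2 Proof of Theorem 1

**Step 1: regression.** Choose $a\in\{1,\dots,m\}$ uniformly, independently of everything else. We omit the superscript $a$ from variables with this index. Put
$$B=\mathbb E[\hat XY^\top]C^{-1},\qquad \xi=\hat X-BY.$$
Then $\mathbb E[\xi Y^\top]=0$, so
$$\|A-B\|_C^2+\mathbb E\|\xi\|^2\le D.\tag{6}$$

Split $\mathcal U$ into families. The clusters at each depth form one family, and each complement $S^c$ forms a family by itself. Fix a family $\mathcal P$. Its sets are disjoint and $\sum_{U\in\mathcal P}\Lambda_U\preceq C$. We may therefore write, independently for each reading vector,
$$Y^k=Y_\circ^k+\sum_{U\in\mathcal P}\Lambda_U^{1/2}g_U^k.$$
Here $g_U^k$ is standard Gaussian on $\mathbb R^U$, $Y_\circ^k$ is centered Gaussian, and all these vectors are independent.

The vector $g_U-\Lambda_U^{1/2}C^{-1}Y$ has mean zero given $a$, $\omega$ and all readings. Consequently,
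$$\mathbb E[\hat Xg_U^\top]=B\Lambda_U^{1/2},\qquad \mathbb E[\xi g_U^\top]=0.\tag{7}$$

**Step 2: what crosses a cut.** Let $W_U$ be the record of all links between $U$ and $U^c$. Let $\mathcal G=\sigma(a,\omega,Y_\circ^{1:m})$, and define
$$u_U=\mathbb E[g_U\mid\mathcal G,W_U],\qquad M_U=\mathbb E[u_Uu_U^\top]=\mathbb E[g_Uu_U^\top].$$
Then $0\preceq M_U\preceq I$.

A distribution with mean $\mu$ has KL divergence at least $\|\mu\|^2/2$ from the standard Gaussian. This follows from the variational formula for KL divergence with a linear test function. Apply it to the posterior of $g_U^{1:m}$. With information measured in nats,
$$m\operatorname{tr}M_U\le2I(g_U^{1:m};W_U\mid\mathcal G)\le2H(W_U\mid\omega)\le2mR(U).$$

**Step 3: orthogonality.** Let $\mathcal F_U$ be generated by $\mathcal G$, $W_U$ and all $g_{U'}^{1:m}$ with $U'\in\mathcal P\setminus\{U\}$.

Given $\mathcal G$, the readings inside $U$ depend only on $g_U^{1:m}$. Those outside depend only on the other $g_{U'}^{1:m}$. The event $W_U=w$ is the intersection of one condition on each side, namely that this side sends the words in $w$ when it receives the words in $w$. The two sides therefore remain independent given $W_U$, and
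$$u_U=\mathbb E[g_U\mid\mathcal F_U].\tag{8}$$

All nodes outside $U$ can be simulated from $\mathcal F_U$. Hence $\hat X_i$ for $i\notin U$ is $\mathcal F_U$-measurable. So are $W_{U'}$ and $u_{U'}$ for $U'\ne U$, since every link leaving $U'$ has an endpoint outside $U$. Using (8) for $U$ and then for $U'$ gives
$$\mathbb E[u_Uu_{U'}^\top]=\mathbb E[g_Uu_{U'}^\top]=\mathbb E[g_Ug_{U'}^\top]=0.\tag{9}$$
Likewise $\mathbb E[Y_\circ u_U^\top]=0$, so $\mathbb E[Yu_U^\top]=\Lambda_U^{1/2}M_U$.

Fix a node $i$. For $U\not\ni i$, let $h_U^\top$ be row $i$ of $B[U]\Lambda_U^{1/2}$. By (7) and (8), $\mathbb E[\hat X_iu_U]=\mathbb E[\hat X_ig_U]=h_U$. Therefore
$$\mathbb E[\xi_iu_U]=(I-M_U)h_U.$$

**Step 4: adding the errors.** For arbitrary vectors $f_U$, put
$$\phi=\sum_{U\in\mathcal P,\ U\not\ni i}\big(f_U^\top u_U-h_U^\top g_U\big).$$
The summands are orthogonal by (9). The second moment of each is $f_U^\top M_Uf_U-2f_U^\top M_Uh_U+\|h_U\|^2$. Thus
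$$\mathbb E\xi_i^2\ge2\mathbb E[\xi_i\phi]-\mathbb E\phi^2=\sum_{U\in\mathcal P,\ U\not\ni i}\big(2f_U^\top h_U-f_U^\top M_Uf_U-\|h_U\|^2\big).$$

Take the supremum over the $f_U$. At most $2L$ families contain a set that misses $i$: the $L$ depths, and the complements of the at most $L$ clusters containing $i$. The supremum in (3) separates over rows, and zero rows contribute zero. Summing over families and nodes gives
$$\sum_U\nu\big(B[U]\Lambda_U^{1/2},M_U\big)\le2L\,\mathbb E\|\xi\|^2.$$
Together with (6), this proves (4). ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Write $\tau_k(H)=\sum_{j>k}\sigma_j(H)^2$ for the squared error of the best rank-$k$ approximation of $H$.

**Lemma A.1.** *Let $0\preceq M\preceq I$, $\operatorname{tr}M\le r$ and $\nu=\nu(H,M)<\infty$. For every integer $j\ge\max\{1,2r\}$,*
$$\tau_{j-1}(H)\le2r\nu/j.$$
*In particular, $\tau_{\lfloor2tr\rfloor}(H)\le\nu/t$ for $t\ge1$.*

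*Proof.* Assume $r>0$, since $r=0$ follows by a limit. Let $\Pi$ project onto the eigenvectors of $M$ other than the top $j-1$. Their eigenvalues are at most $r/j$. Taking $F=H(I-\Pi)+(j/r)H\Pi$ in (3) gives
$$\nu\ge(j/r-1)\|H\Pi\|_F^2\ge\frac j{2r}\,\tau_{j-1}(H).$$
For the last claim, take $j=\lfloor2tr\rfloor+1$. ∎

**Lemma A.2 (Nested truncation).** *Given matrices $B,\Phi$ and integers $k_S\ge0$, one can compute orthogonal projectors $P_S\preceq I_S$ such that the linear map*
$$\mathcal R(B')=\operatorname{diag}(B')+\sum_{S\in\mathcal H}P_SB'I_{S^+\setminus S}$$
*satisfies $\operatorname{rank}\mathcal R(B')[S^c]\le k_S$ for all $B'$ and $S$, and*
$$\|(B-\mathcal R(B))\Phi\|_F^2\le\sum_S\tau_{k_S}(B[S^c]\Phi).$$

*Proof.* Work upward from the leaves. Let $P_S^-=I_S$ at a leaf. Otherwise let $P_S^-$ be the sum of $P_T$ over the children $T$. Let $P_S$ project onto the top $k_S$ left singular vectors of $P_S^-B[S^c]\Phi$, omitting those with singular value zero. Put $Q_S=P_S^--P_S$.

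The $Q_S$ are mutually orthogonal projectors, and $I_S-P_S=\sum_{T\subseteq S}Q_T$. The sets $S^+\setminus S$, over $S\supseteq T$, partition $T^c$. Hence
$$B-\mathcal R(B)=\sum_S(I_S-P_S)BI_{S^+\setminus S}=\sum_TQ_TB[T^c].$$
The error bound follows from Pythagoras' theorem and
$$\|Q_TB[T^c]\Phi\|_F^2=\tau_{k_T}(P_T^-B[T^c]\Phi)\le\tau_{k_T}(B[T^c]\Phi).$$
Finally, $\mathcal R(B')[T^c]=\sum_{S\supseteq T}I_TP_SB'I_{S^+\setminus S}$. Since $I_TP_S=P_TP_S$ for $S\supseteq T$, its columns lie in the range of $P_T$. ∎

***(i) Value of the program.*** By Theorem 1, every protocol with distortion at most $D$ gives a feasible point of (5) with value at most $4\sum_Sw_SR(S)$. By (1), this has expectation at most $4\rho\sum_ec_eR_e$. Thus $\mathbb E\,\mathrm{SDP}(D)\le O(\log d)\,\mathrm{OPT}(D)$.

***(ii) Truncation.*** We may assume $D\le d\kappa$, since otherwise the zero output suffices. For the solution of (5), put
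$$N=\frac1{2L}\sum_U\nu(B[U],M_U),\qquad\text{so that}\qquad\|A-B\|_C^2+N\le D.$$
Fix $k$ and use the ranks $\lfloor2t_k\operatorname{tr}M_U\rfloor$. Lemma A.2 with $\Phi=I$ gives a map $\mathcal R$ that truncates the blocks $B[S^c]$. Applied to $B^\top$ and transposed, it gives a map $\mathcal R'$ that truncates the blocks $B[S]$.

On each block between two siblings, $\mathcal R$ multiplies by a projector on the left and $\mathcal R'$ by a projector on the right. They are therefore commuting orthogonal projections for the Frobenius inner product. Define $B_k=\mathcal R\mathcal R'(B)$. It obeys both sets of rank bounds, and its squared error is at most the sum of the two squared errors. By Lemmas A.1 and A.2,
$$\operatorname{rk}(B_k)\le2t_k\,\mathrm{SDP}(D),\qquad \|B-B_k\|_C^2\le\kappa\|B-B_k\|_F^2\le\frac{2\kappa LN}{t_k}.\tag{10}$$

***(iii) Distortion.*** Telescoping gives $\mathbb E\tilde B=B_K$. By (10),
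$$\mathbb E\|\tilde B-B_K\|_C^2\le\mathbb E\|\tilde B-B_0\|_C^2=\sum_{k=1}^K2^k\|B_k-B_{k-1}\|_C^2\le\frac{12\kappa LKN}{t_0}=N.$$
Also $\|B-B_K\|_C^2\le2^{-K}D$. Therefore
$$\mathbb E\|A-\tilde B\|_C^2\le\big(\|A-B\|_C+2^{-K/2}\sqrt D\big)^2+N\le(1+3\cdot2^{-K/2})D\le(1+\varepsilon/3)D.\tag{11}$$
Quantize with $\theta=(\varepsilon/6)\min\{1,\sqrt D\}$. By the triangle inequality in $L^2$, the distortion is at most $(1+\varepsilon/3)^2D\le(1+\varepsilon)D$.

***(iv) Cost.*** Rank is subadditive, so (10) gives
$$\mathbb E\operatorname{rk}(\tilde B)\le(2+3K)t_0\,\mathrm{SDP}(D)=O(\kappa LK^2)\,\mathrm{SDP}(D).$$
Since $\|B_k\|_F\le\|B\|_F\le\sqrt d+\sqrt D$, we have $\|\tilde B\|\le2^{K+2}(\sqrt d+\sqrt D)$. Lemma 3.2 then uses $O(\lambda)$ bits per coordinate. The cost is $O(\kappa\lambda^4)\,\mathrm{SDP}(D)$.

***(v) Running time.*** Each entry of $B$ occurs in at most $2L$ blocks $B[U]$. Since $C\succeq I$, the quadratic
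$$\|A-B\|_C^2-\frac1{2L}\sum_U\|B[U]\|_F^2$$
is convex. By Schur complements, the supremum in (3) equals the least $\operatorname{tr}T$ such that $\left(\begin{smallmatrix}T&H\\H^\top&M\end{smallmatrix}\right)\succeq0$. Thus (5) is a semidefinite program of polynomial size. It is strictly feasible at $B=A$ with every $M_U$ close to $I$.

An additive error of $w_{\min}/(4t_K)$ in the objective suffices, where $w_{\min}$ is the least weight. If the returned value is below $w_{\min}/(2t_K)$, all ranks in S2 are zero and nothing is sent. Otherwise the value is at most twice the optimum. The remaining steps are polynomially many singular value decompositions. ∎

***Corollary 1.*** Consider the vectors that dominate the rate vector of some linear scheme with distortion at most $(1+\varepsilon)D$. They form a convex, upward-closed set. Let $\alpha$ be the factor in Theorem 2, which does not depend on the link costs. Suppose $\alpha R$ is outside the closure of this set. Then some $c\ge0$ makes $\alpha\sum_ec_eR_e$ strictly smaller than the infimum cost of these schemes. This remains true after slightly increasing every $c_e$, which contradicts Theorem 2. ∎

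### A.4 Proof of Theorem 3

It suffices to obtain distortion $(1+O(\varepsilon))D$ for $\varepsilon\le1/4$, and then rescale $\varepsilon$. Let $R_e$ be the provisioned rates of the protocol, $z$ its robust cost, and $r_U=2R(U)$. By Lemma 3.1(b), fix a hierarchy with
$$\sum_Uw_Ur_U\le4\rho z.$$

**Step 1: a harder noise.** Fix $C_0=\Sigma+\Gamma\in\mathcal C$. Put $\beta=\varepsilon/(sL)$ and
$$C_1=\Sigma+(1-2\varepsilon)\Gamma+\varepsilon I,\qquad C_2=C_1+\beta\sum_{S\in\mathcal H}I_SC_1I_S.$$
The diagonal entries of $C_1$ are at most $s$, and each node lies in at most $L$ clusters of $\mathcal H$. Hence $C_2\in\mathcal C$.

The matrices $\Lambda_U=(\beta/4)I_UC_1I_U$ satisfy the hypotheses of Theorem 1 for $C_2$. For clusters this is immediate. For complements, use $I_{S^c}C_1I_{S^c}\preceq2C_1+2I_SC_1I_S$.

The singular values of $B[U]C_1^{1/2}$ are $2/\sqrt\beta$ times those of $B[U]\Lambda_U^{1/2}$. Theorem 1 and Lemma A.1 therefore give a matrix $B$ and numbers $\mu_U\ge0$ such that
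$$\|A-B\|_{C_1}^2\le D,\qquad\sum_U\mu_U\le\frac{8LD}\beta,\qquad \tau_{j-1}\big(B[U]C_1^{1/2}\big)\le\frac{2r_U\mu_U}j\tag{12}$$
for all integers $j\ge\max\{1,2r_U\}$.

**Step 2: sampling the outgoing blocks.** In this proof let $K=\lfloor\log_2d\rfloor+1$. For $S\in\mathcal H$, take an orthonormal basis of $\mathbb R^{S^c}$ of left singular vectors of $B[S]C_1^{1/2}$, in decreasing order. For $0\le k<K$, let $G_k$ project onto those with index in $[2^k,2^{k+1})$. Then $\sum_kG_k=I_{S^c}$.

For $t\ge1$, we define a random matrix $O_S(t)$ supported on $S^c\times S$. If $r_S=0$, then $B[S]=0$ by (12), and we set $O_S(t)=0$. Otherwise put
$$q_k=\min\{1,2tr_S/2^k\},\qquad O_S(t)=\sum_k\frac{\chi_k}{q_k}G_kJ_k,$$
where $\chi_k$ is Bernoulli with mean $q_k$. At a leaf, $J_k=B[S]$. Otherwise $J_k=\sum_TO_T(t/q_k)$, summed over the children $T$. All coins and recursive draws are independent.

Define $v_S=K(\mu_S+\sum_{T\text{ child}}v_T)$. We claim that for all $t\ge1$,

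1. $\mathbb EO_S(t)=B[S]$;
2. $\mathbb E\|O_S(t)-B[S]\|_{C_1}^2\le v_S/t$;
3. $\mathbb E\operatorname{rank}(O_S(t)I_T)\le2K^{j+1}tr_T$ whenever $T$ is $j\ge0$ levels below $S$.

We use induction from the leaves. The first claim follows from $I_{S^c}\sum_TB[T]=B[S]$.

For the second, the $G_k$ have orthogonal ranges, and index $k$ contributes
$$\Big(\frac1{q_k}-1\Big)\|G_kB[S]\|_{C_1}^2+\frac1{q_k}\mathbb E\|G_k(J_k-\mathbb EJ_k)\|_{C_1}^2.$$
If $q_k<1$, then (12) with $j=2^k$ gives $\|G_kB[S]\|_{C_1}^2\le q_k\mu_S/t$. So the first term is at most $\mu_S/t$. By independence and induction, the second is at most $\sum_Tv_T/t$. Now sum over the $K$ indices.

For the third claim with $j=0$, the expected rank is at most $\sum_kq_k2^k\le2Ktr_S$. For $j>0$, only the child containing $T$ matters. It is called with probability $q_k$ and parameter $t/q_k$, so each index contributes at most $2K^jtr_T$.

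**Step 3: truncating the incoming blocks.** Set $t=8L^2K^L/(\beta\varepsilon^2)$. With independent draws, let
$$B'=\operatorname{diag}(B)+\sum_SI_{S^+}O_S(t),$$
so that $\mathbb EB'=B$. Take $\mathcal R$ from Lemma A.2 for $B$, with $\Phi=C_1^{1/2}$ and $k_S=\lfloor2tr_S\rfloor$. Define
$$\tilde B=\mathcal R(B')=\operatorname{diag}(B)+\sum_S\Big(\sum_{T\text{ sibling of }S}P_T\Big)O_S(t).$$
Its mean is $\mathcal R(B)$. By (12),
$$\|B-\mathcal R(B)\|_{C_1}^2\le\sum_U\mu_U/t\le\varepsilon^2D.$$
The inner sums above are projectors, and $v_S\le K^L\sum_{T\subseteq S}\mu_T$. So the variance of $\tilde B$ in this norm is at most $\sum_Sv_S/t\le\varepsilon^2D$. Hence
$$\mathbb E\|A-\tilde B\|_{C_1}^2\le\big((1+\varepsilon)^2+\varepsilon^2\big)D.$$

We have $\operatorname{rank}\tilde B[T^c]\le2tr_T$. Only the terms with $S\supseteq T$ contribute to $\tilde B[T]$, so its expected rank is at most $2LK^Ltr_T$. Therefore
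$$\mathbb E\operatorname{rk}(\tilde B)\le\Xi:=8LK^Lt\rho z=O\big(s\varepsilon^{-3}L^4K^{2L}b\log d\big)z.$$

Replace $\tilde B$ by zero whenever $\|A-\tilde B\|_{C_1}>\|A\|_{C_1}$. This increases neither the error nor the rank cost. Since $C_1\succeq\varepsilon I$, it ensures $\|\tilde B\|_F\le2\sqrt{ds/\varepsilon}$. Since $C_1\succeq(1-2\varepsilon)C_0$, we also have
$$\mathbb E\|A-\tilde B\|_{C_0}^2\le(1+O(\varepsilon))D.$$

**Step 4: one scheme for all noises.** Consider all finitely supported laws with $\mathbb E\operatorname{rk}(\tilde B)\le\Xi$ and $\|\tilde B\|_F\le2\sqrt{ds/\varepsilon}$. Neither bound depends on $C_0$. Their matrices
$$Q=\mathbb E\big[(A-\tilde B)^\top(A-\tilde B)\big]$$
form a bounded convex set. The set $\mathcal C$ is compact and convex, and the error $\operatorname{tr}(QC_0)$ is bilinear. By the minimax theorem and Step 3, a single such law has error $(1+O(\varepsilon))D$ for every $C_0\in\mathcal C$.

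Lemma 3.2 implements it with $O(\lambda)$ expected bits per coordinate, uniformly over $\mathcal C$. Finally, choose
$$b=\max\Big\{2,\Big\lceil\exp\sqrt{\log\Delta\,\log K}\Big\rceil\Big\}.$$
Then $L\le2+\sqrt{\log\Delta/\log K}$, and $L^4K^{2L}b\le O(K^4)\exp(O(\sqrt{\log\Delta\log K}))$. ∎

### A.5 Proof of Theorem 4

The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ [19]. Take $x=\delta\sqrt n/6$. Then the empirical covariance of $n$ standard Gaussian vectors is within $\delta$ of $I$ in operator norm. Since $\Sigma\preceq C$, with the stated probability we have
$$(1-\delta)C\preceq\hat C\preceq(1+\delta)C.$$
On this event,
$$\|A-\hat A\|_C=\big\|C^{-1/2}\big(C^{1/2}\hat C^{-1}C^{1/2}-I\big)\big\|_F\le2\delta\sqrt d\le2\varepsilon\sqrt D.$$

Take any feasible point of the true program (5), and define $N$ as in Appendix A.3. Then
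$$\|\hat A-B\|_{\hat C}^2+N\le(1+\varepsilon)\big(\|A-B\|_C+2\varepsilon\sqrt D\big)^2+N\le(1+2\varepsilon)^3D.$$
So, for every hierarchy, the empirical program has value at most $\mathrm{SDP}(D)$. Since $\|\hat C\|\le2\kappa$, the cost bound follows as in Appendix A.3.

By (11), the square root of the true distortion is at most
$$\sqrt{\frac{(1+\varepsilon/3)(1+2\varepsilon)^3D}{1-\varepsilon}}+2\varepsilon\sqrt D+\theta=(1+O(\varepsilon))\sqrt D.\qquad∎$$

### A.6 Proofs of Propositions 1 and 2

***Proposition 1.*** Number the line $0,\dots,d-1$. Let $v=(0,1,\dots,1)^\top/\sqrt{d-1}$ and
$$\Sigma^{-1}=\Theta=2I+e_0v^\top+ve_0^\top.$$
The data graph is a star. The eigenvalues of $\Theta$ range from $1$ to $3$, so $\kappa=2$ and $A=(\Theta+I)^{-1}\succeq I/4$.

Suppose $B=(\Theta'+I)^{-1}$ has distortion at most $2^{-10}$. Then $\|A-B\|_F\le1/32$ and $B\succeq I/8$. Hence
$$\|\Theta-\Theta'\|_F=\|A^{-1}(B-A)B^{-1}\|_F\le1.$$
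Each star edge absent from $\Theta'$ contributes $2/(d-1)$ to $\|\Theta-\Theta'\|_F^2$. So at least half of the star edges are present, and they cost $\Omega(d^2)$ on the line.

On the other hand, $A-I/3$ has rank two, so every $A[U]$ has rank at most two. Repeatedly halving the line gives a hierarchy of total weight $O(d\log d)$. Lemma 3.2 now gives cost $O(d\log^2d)$. ∎

***Proposition 2.*** Let $m\ge8$. By [20], there are $u_1,\dots,u_p\in\{\pm1\}^m$, with $p=O(m^4)$, such that a uniformly chosen $u_j$ has 8-wise independent uniform coordinates. Let $\mathcal N\subset\mathbb R^p$ be spanned by the vectors $(u_{ja}u_{jb})_{j\le p}$ with $a\ne b$.

The network is a unit-cost star with hub $0$ and leaves $1,\dots,p$. On the leaves, $\Sigma$ is $16m$ times the projector onto $\mathcal N^\perp$. At the hub, $X_0=0$. Thus $\kappa=16m+1$. The hub wants $p^{-1/2}\sum_{j\ge1}Y_j$, and the other rows of $A$ are zero. Set $D=m$.

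With block length $m$, leaf $j$ sends the single number $\sum_bu_{jb}Y_j^b$. It uses a unit quantization step with subtractive dither, which takes $O(\log m)$ expected bits. For reading $a$, the hub sums these messages with coefficients $u_{ja}/\sqrt p$. The terms with $b=a$ give the target. Each $b\ne a$ adds an independent error of variance one, because $C$ is the identity on $\mathcal N$. Quantization adds variance $1/12$. Hence
$$\mathrm{OPT}(D)=O\big(p\log m/m\big).$$

Now take a protocol of block length one. Let $J$ be the set of leaves that send at least one bit. For fixed $J_0$, the event $J=J_0$ and the hub's output on that event are determined by $\omega$, $Y_0$ and $Y_{J_0}$. Indeed, from these one can simulate the protocol until some other leaf is due to send a nonempty word.

On this event, the mean squared error is therefore at least the conditional variance of the target given $Y_{J_0}$. That variance is at least
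$$16m\min_{\operatorname{supp}x\subseteq J_0}\operatorname{dist}\big(p^{-1/2}\mathbf 1-x,\mathcal N\big)^2=16m\min_f\frac1p\sum_{j\notin J_0}f(u_j)^2,$$
where $f$ ranges over the polynomials $1+\sum_{a<b}f_{ab}u_au_b$.

For uniform $j$, we have $\mathbb Ef^2\ge1$. Bonami's inequality [21, Chapter 9] states that $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ for degree-two polynomials of independent signs. It applies here by 8-wise independence. If $|J_0|\le p/324$, Cauchy–Schwarz shows that $J_0$ carries at most half of $\mathbb Ef^2$. The conditional variance is then at least $8m$.

Distortion at most $2m$ thus forces $\mathbb P(|J|>p/324)\ge3/4$. The cost is $\Omega(p)$, which is $\Omega(\kappa/\log\kappa)\cdot\mathrm{OPT}(D)$. ∎
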